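# Probably Correct Optimal Stable Matching at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider identifying the optimal stable matching of a market with $n$ agents per side from noisy rewards on sampled matchings. Athanasopoulos, George and Dimitrakakis (2026) showed that error probability $\delta$ requires about $T^\star\ln(1/\delta)$ matchings, where $T^\star$ is the characteristic time of the instance, and asked for algorithms that match this bound. We determine how closely it can be matched. For all $T\ge1$ and $\delta\le 1/10$, the optimal worst-case sample complexity over Gaussian instances with $T^\star\le T$ is
$$\Theta\left(\frac{T\,n^2}{\ln\left(1+n^2/\ln(1/\delta)\right)}\right).$$
At fixed confidence, every algorithm therefore loses a factor of order $n^2/\ln n$, and the loss is bounded only when $\delta=e^{-\Omega(n^2)}$. The lower bound hides parities in a long rotation. The matching algorithm uses a percolation argument to rule out all rotations after finding only a small part of the evidence against them.

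## 1 Introduction

A matching between two sets of agents is stable if no two agents prefer each other to their partners. Among the stable matchings, one is simultaneously best for all agents on a given side (Gale and Shapley, 1962). When preferences are unknown, a platform can look for this optimal stable matching by trying matchings and observing noisy rewards.

Athanasopoulos et al. (2026) give two kinds of guarantee for this task. Their algorithms stop once the learned partial preferences admit a *pervasive* stable matching, that is, one that is optimal under every completion. The resulting upper bounds depend on an admissible gap $\Delta_F$. Their lower bound depends on a max–min quantity $T^\star$, and they leave open whether it can be attained.

The quantity $T^\star$ ignores the cost of finding out which pairs to sample. For the optimal stable matching this cost can dominate, because optimality may depend on players whose own partners are never in doubt. We compute the worst-case cost up to absolute constants, for every market size and confidence level.

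### 1.1 Related work

Bandit learning in matching markets goes back to Das and Kamenica (2005) and Liu et al. (2020). The identification problem studied here is due to Athanasopoulos et al. (2025, 2026). The later paper builds on the pervasive matchings of Rastegari et al. (2014), and Basu (2025) uses super-stability in a similar way for regret. Pagare et al. (2025) obtain optimality as $\delta\to0$ for one-sided learning with a unique stable matching, sampling one pair at a time. General methods for that limit appear in Garivier and Kaufmann (2016), Degenne et al. (2019) and Jourdan et al. (2021).

The closest work concerns moderate confidence. Simchowitz et al. (2017) showed that learning a good allocation can cost much more than using it. For general identification problems with $d$ Gaussian arms sampled one at a time, Chen et al. (2017) prove an upper bound $O(T^\star(\ln(1/\delta)+d^3+d\ln(1/\Delta)))$, where $\Delta$ is the distance to the nearest alternative. They also construct problems that require $\Omega(T^\star(\ln(1/\delta)+d))$ samples. Those constructions choose the answer sets freely, whereas ours are fixed by stability. To our knowledge, no separation growing with $n$ was known for stable matching.

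We borrow several ideas:

- exploring first and verifying afterwards (Chen et al., 2017);
- optimistic allocation (Degenne et al., 2019);
- elimination with geometric budgets (Even-Dar et al., 2006);
- filtering by a random sample (Lattanzi et al., 2011);
- cutting directed cycles at distance levels (see Seymour, 1995).

Our lower bound uses a simulation in the spirit of Simchowitz et al. (2017) and a direct-product argument of the kind used for decision trees (Nisan et al., 1999).

### 1.2 Contributions

Write $L=\ln(1/\delta)$ and
$$\Phi_n(L)=\frac{n^2}{\ln(1+n^2/L)}.$$

- **Lower Bound:** Every correct algorithm needs $\Omega(T\Phi_n(L))$ matchings on some instance with $T^\star\le T$. This holds for arbitrarily large $T$, so no additive term in $n$ and $\delta$ can absorb the loss.
- **Matching Algorithm:** We give an algorithm that uses $O(T\Phi_n(L))$ matchings on every such instance. If $T$ is unknown, the only price is an iterated logarithm added to $L$.
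- **Limits on Improvement:** At fixed confidence, the elimination algorithm of Athanasopoulos et al. (2026) is optimal on our hard family up to a logarithmic factor, although their lower bound is smaller by a factor $\Omega(n^2/\ln n)$.

Section 2 recalls the structure of optimal stable matchings, and Section 3 states the problem and the main theorem. Sections 4 and 5 present the algorithm and the lower bound. Their proofs are in the appendices.

## 2 Background

There are players $p_1,\dots,p_n$ and arms $a_1,\dots,a_n$, and every partner is acceptable. A pair $e=(i,j)$ has means $\mu_e=(u_{ij},v_{ij})$, where $u_{ij}$ is the utility of $p_i$ for $a_j$ and $v_{ij}$ is the utility of $a_j$ for $p_i$. An *instance* is a real vector $\mu$ that induces strict preferences. Its player-optimal stable matching $m^\star(\mu)$ is perfect, and is the worst stable matching for every arm.

We regard players as rows and arms as columns. A *line* is a row or a column. By Kőnig's theorem, a nonnegative integer array with line sums at most $D$ can be sampled with $D$ matchings.

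Given a perfect matching $m$, label the arms so that $m(p_i)=a_i$. Player $p_i$ *desires* $a_j$ if $u_{ij}>u_{ii}$. If some player desires $a_j$, let $\operatorname{succ}(j)$ be the index of the one that $a_j$ ranks highest. The following is the classical description of optimality by rotations (Gusfield and Irving, 1989; Erdil and Ergin, 2008).

**Lemma 2.1.** *A perfect matching $m$ equals $m^\star$ if and only if it is stable and $\operatorname{succ}$ has no cycle.*

*Proof.* Let $m$ be stable. Given a cycle, reassign each arm $a_j$ on it to $p_{\operatorname{succ}(j)}$. Some players gain and none loses. If $(p_i,a_j)$ blocked the new matching, then $p_i$ would desire $a_j$ under $m$. This contradicts the choice of $\operatorname{succ}(j)$ if $j$ is on the cycle, and the stability of $m$ otherwise. Hence $m\ne m^\star$.

Conversely, suppose $m\ne m^\star$, and let $J$ be the set of indices at which they differ. For $j\in J$, the player $m^\star(a_j)$ desires $a_j$, so $\operatorname{succ}(j)$ exists. It lies in $J$, since otherwise $(p_{\operatorname{succ}(j)},a_j)$ blocks $m^\star$. Thus $J$ contains a cycle. ∎

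**Example 1** (after Liu et al., 2020). Take $n=3$, and let each $a_j$ rank $p_j$ first. Suppose $p_1$ desires only $a_2$, $p_2$ desires only $a_1$, and $a_1$ prefers $p_3$ to $p_2$. If $p_3$ desires nothing, then $1\to2\to1$ is a cycle and the identity matching is not optimal. If $p_3$ desires only $a_1$, then $\operatorname{succ}(1)=3$ and the identity is optimal. We call such a player a *witness*. Note that $p_3$ has the same optimal partner in both cases.

## 3 Learning Problem

In each round, a possibly randomized algorithm selects a matching. It observes an independent $\mathcal N(\mu_e,I_2)$ vector for every pair $e$ in that matching. It stops at a time $\tau$ and returns a matching $\hat m$.

**Definition 3.1.** An algorithm is *$\delta$-PCOS* if, on every instance $\mu$, it stops almost surely and $\mathbb P_\mu(\hat m\ne m^\star(\mu))\le\delta$.

Let $\mathcal W$ be the set of nonnegative $n\times n$ arrays with line sums at most one, which is the convex hull of the matchings. The *characteristic time* is defined by
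$$\frac1{T^\star(\mu)}=\sup_{w\in\mathcal W}\ \inf_{\lambda:\,m^\star(\lambda)\ne m^\star(\mu)}\ \frac12\sum_e w_e\|\mu_e-\lambda_e\|_2^2 .$$
Theorem 6.1 of Athanasopoulos et al. (2026) states that, for $\delta<1/2$, every $\delta$-PCOS algorithm satisfies
$$\mathbb E_\mu[\tau]\ge T^\star(\mu)\ln\frac1{2.4\delta}.\tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 3.2.** *For all $n\ge2$, $\delta\le1/10$ and $T\ge1$,*
$$c\,T\,\Phi_n(L)\ \le\ \inf_{\delta\text{-PCOS}}\ \sup_{\mu:\,T^\star(\mu)\le T}\mathbb E_\mu[\tau]\ \le\ C\,T\,\Phi_n(L).$$

This follows from Theorems 4.4 and 5.3. The table shows some values.

| $\ln(1/\delta)$ | Lower bound (1) | Optimal worst case |
|---|---|---|
| constant | $T$ | $Tn^2/\ln n$ |
| $n$ | $Tn$ | $Tn^2/\ln n$ |
| $n^2/\ln n$ | $Tn^2/\ln n$ | $Tn^2/\ln\ln n$ |
| at least $n^2$ | $TL$ | $TL$ |

**Remark 3.3.** The first and third rows show that the answer does not have the familiar form $\Theta(T(L+f(n)))$ for any function $f$.

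We will use that $\Phi_n$ is increasing, together with the elementary bounds
$$\max\{L,n\sqrt L\}\le\Phi_n(L)\le n^2+L,\qquad \Phi_n(tL)\le t\,\Phi_n(L)\quad(t\ge1).\tag{2}$$

## 4 Search and Verification Algorithm

After rescaling, we may aim at instances with $T^\star<1$. A long cycle can then be ruled out by many witnesses, each with a gap of order $n^{-1/2}$. Resolving such gaps on every pair takes at least order $n^2$ matchings. We spend only $O(n^2/k)$ and miss most witnesses. We will show that those we find still carry an $e^{-O(k)}$ share of the evidence needed against *every* cycle. The total cost is $O(n^2/k+e^{O(k)}L)$, and optimizing $k$ gives $\Phi_n(L)$.

### 4.1 Challenges to a Matching

Fix a perfect matching $m$, labelled as the identity. For each pair with $i\ne j$, define the centred means
$$x_{ij}=(d_{ij},b_{ij})=(u_{ij}-u_{ii},\ v_{ij}-v_{jj}).$$
Write $x(\lambda)$ for the centred means of another instance $\lambda$.

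To sample a matching of off-diagonal pairs, play it twice, play $m$ twice, and subtract the averages. Each diagonal average is used at most once, so we obtain independent $\mathcal N(x_e,I_2)$ observations at four times the cost. Once $m$ is fixed, all pairs are off-diagonal and all samples are of this kind.

For $\theta\in[-\infty,\infty)$, let $\sigma_\theta(d,b)=\min\{d,\,b-\theta\}$.

**Definition 4.1 (Challenge).** A challenge $\chi$ specifies a set $M_\chi$ of at most $n$ pairs and a function $g^\chi_e:\mathbb R^2\to[0,\infty)$ for each pair. There are two kinds.

1. A *blocking challenge* is a pair $e$. It has $M_\chi=\{e\}$ and $g^\chi_e=(-\sigma_0)_+$.
2. A *cycle challenge* is a simple directed cycle on at least two indices, with a real label on each arc. For an arc $j\to i$ with label $\theta$, put $(i,j)$ in $M_\chi$. Set $g^\chi_{ij}=|\sigma_\theta|$, and set $g^\chi_e=(\sigma_\theta)_+$ for the other pairs of column $j$.

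All remaining functions are zero. Each $g_e^\chi$ is 1-Lipschitz in the sup norm.

**Lemma 4.2.**

(a) *If $m^\star(\lambda)\ne m$, then some challenge has $g^\chi_e(x_e(\lambda))=0$ for all $e$.*

(b) *If $m=m^\star(\mu)$ and $T^\star(\mu)<1$, then some $w\in\mathcal W$ satisfies $\sum_e w_e\,g^\chi_e(x_e)^2\ge1$ for all $\chi$.*

### 4.2 One Attempt

We describe the procedure for $n$ larger than an absolute constant. Appendix A.6 treats smaller markets. With absolute constants $C_1,A\ge1$ fixed in Appendix A, set
$$h=\left\lceil \frac{n}{\max\{1,\ \ln(n^2/L)/(10C_1)\}}\right\rceil,\qquad k=\frac nh,\qquad \gamma=A^{-2}e^{-C_1k},$$
$$\varepsilon=\frac1{40\sqrt n},\qquad \rho=\sqrt{Ak},\qquad R=\frac{2\rho}{\sqrt h},\qquad \kappa=\lceil144nR^2\rceil .$$
Each of the five phases below uses fresh samples. Hats denote empirical means.

**Candidate:** Sample all $n^2$ pairs $\lceil100\ln n\rceil$ times. Call a perfect matching *safe* if, in every pair outside it, at least one agent empirically prefers its own partner by at least $1/2$. Let $m$ be the safe matching with the largest empirical total player utility. Fail if there is none.

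**Scouting:** Select each pair independently with probability $n^{-1/4}$, and fail if a line contains more than $2n^{3/4}$ selected pairs. Sample each selected pair $\lceil10\varepsilon^{-2}\ln n\rceil$ times.

Now process the columns in order. A row is *open* until it has been chosen $\kappa$ times. Among its selected pairs that lie in open rows and have $\hat d\ge2\varepsilon$, column $j$ chooses one, $f_j$, with the largest $\hat b$. Let $\vartheta_j$ be this value of $\hat b$, or $-\infty$ if there is no such pair. Let $X$ be the set of rows that are closed at the end, so that $|X|\le n/\kappa$.

**Elimination Rule:** Let $F_0$ consist of all pairs in rows outside $X$, and put $S=\lfloor\frac13\log_4n\rfloor$. In stage $s=0,\dots,S-1$, take $2^sh$ fresh samples of each pair in $F_s$. A pair $e$ in column $j$ *passes* if
$$\sigma_{\vartheta_j}(\hat x_e)>3\varepsilon+2/\sqrt{2^sh},$$
or if an independent coin of bias $1/8$ shows heads. Form $F_{s+1}$ from the passing pairs by deleting every line that contains more than $3n4^{-s-1}$ of them. Let $F$ consist of $F_S$ and the pairs $f_j$. Then $|F|\le13n^{5/3}$.

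**Sampling:** Sample every pair $h$ times, and then run $h$ batches. With $N_e$ the current count in this phase, define
$$I^\chi_e=\begin{cases}g^\chi_e(\hat x_e)+\sqrt{12\ln n/N_e},&e\in F\cup M_\chi,\\[2pt] \big(g^\chi_e(\hat x_e)-2R\big)_+,&\text{otherwise.}\end{cases}$$
Each batch samples a nonnegative integer array $\nu$ that maximizes $\inf_\chi\sum_e\nu_e(I^\chi_e)^2$, subject to line sums at most $2n$.

**Stopping Condition:** Let $N_e$ now denote the final counts, and set
$$\beta=4L+16n^2e^{-\rho^2/2},\qquad K=\lceil500\beta/(nh\gamma)\rceil .$$
Take $KN_e$ fresh samples of each pair, and define
$$\Lambda(\lambda)=\sum_e\Big(\sqrt{KN_e}\,\|\hat x_e-x_e(\lambda)\|_\infty-\rho\Big)_+^2 .$$
Return $m$ if $\Lambda(\lambda)>\beta$ for every instance $\lambda$ with $m^\star(\lambda)\ne m$. Otherwise, fail.

**Proposition 4.3.** *For $\delta\le1/10$, an attempt samples at most $C\Phi_n(L)$ matchings. On every instance, it returns a wrong matching with probability at most $\delta$. If $T^\star(\mu)<1$, it returns $m^\star(\mu)$ with probability at least $4/5$.*

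### 4.3 The Full Algorithm

Repeating each matching $T'$ times and dividing the summed rewards by $\sqrt{T'}$ simulates the instance $\sqrt{T'}\mu$, whose characteristic time is $T^\star(\mu)/T'$. Given $T\ge1$, run attempts $r=1,2,\dots$ with $T'=2^r\lceil T\rceil$ and error parameter $\delta/(2r^2)$, until one returns a matching.

**Theorem 4.4.** *For $\delta\le 1/10$, this algorithm is $\delta$-PCOS. With $\bar T=\max\{T,T^\star(\mu)\}$, it satisfies*
$$\mathbb E_\mu[\tau]\le C\,\bar T\,\Phi_n\big(L+\ln\ln(e\bar T/T)\big).$$

The choice $T=1$ requires no knowledge of the instance.

## 5 Lower bound

Suppose that $n$ is large and $L\le n^2$; the other cases follow from (1). In this section and Appendix B, set
$$k=\lceil\log_2(1+20n^2/L)\rceil,\quad G=\left\lfloor\frac n{200k}\right\rfloor,\quad B=kG,\quad \Delta=\sqrt{\frac{32}{GT}},\quad H=n\Delta .$$

**The Ring:** Name $4B$ of the indices $(r,\pi,y)$, with $r\in\mathbb Z_B$ and $\pi,y\in\{0,1\}$. The four indices with the same $r$ form a *block*. Blocks $1,\dots,B$ are divided into $G$ *gadgets* of $k$ consecutive blocks. For both values of $y'$, draw the arc
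$$(r,\pi,y)\to(r+1,\ \pi\oplus y,\ y'),$$
unless $r$ is the last block of a gadget and $\pi\oplus y=1$. Every directed cycle traverses every gadget, entering it with $\pi=0$. Within each traversal, the coordinates $y$ have even sum. The other $n'=n-4B\ge0.98n$ indices form the *pool*.

**Hidden Variables:** Block $r$ has a bit $\omega_r$ and a set $Z_r$ of two pool indices, its witnesses. A configuration $(\omega,Z)$ is *odd* if the bits of every gadget have odd sum. It is *even* if the bits of every gadget have even sum.

**Utilities:** Each arm $a_j$ has fixed, distinct utilities. It gives $4H$ to $p_j$, values in $[2H,3H]$ to the other pool players, and values in $[0,H]$ to the other ring players. The players have
$$u_{ij}=\begin{cases}0,& i=j\text{, or }j\to i\text{ is an arc},\\ \Delta,& j=(r,\pi,y),\ y\ne\omega_r,\ i\in Z_r,\\ -\Delta,&\text{for all other pool indices }i\text{ and ring indices }j,\\ -H,&\text{otherwise.}\end{cases}$$
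Call this vector $\bar\mu(\omega,Z)$. It contains ties, and our instances are small perturbations of its player utilities. The identity matching $m_0$ is stable in all of them.

**Lemma 5.1.**

(a) *For an even configuration, $\bar\mu$ is a limit of instances with $m^\star\ne m_0$.*

(b) *For an odd configuration, every instance sufficiently close to $\bar\mu$ has $m^\star=m_0$. It also has $T^\star\le T$ if the sets $Z_r$ admit distinct representatives.*

Fix an algorithm. Let $\mathbb P_{\rm odd}$ and $\mathbb P_{\rm even}$ be the laws of its first $t$ rounds on $\bar\mu$, under a uniformly random odd or even configuration respectively.

**Lemma 5.2.** *There is an integer $t$, independent of the algorithm, such that $t+1\ge cn/\Delta^2$ and*
$$\mathrm{KL}(\mathbb P_{\rm odd},\mathbb P_{\rm even})\le n^22^{-k}.$$

In $t$ rounds, each arm can examine only a small fraction of the pool. A gadget reveals nothing about its parity until a witness has been found in all $k$ of its blocks, which is exponentially unlikely in $k$.

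**Theorem 5.3.** *Let $n\ge2$, $\delta\le1/10$ and $T\ge1$. For every $\delta$-PCOS algorithm there is an instance with $T^\star(\mu)\le T$ and $\mathbb E_\mu[\tau]\ge c\,T\,\Phi_n(L)$.*

**Remark 5.4.** The arms' utilities are the same throughout the construction. For large $n$ and $L\le n^2$, the bound therefore holds even when they are known.

**Remark 5.5.** In the odd instances, the comparisons with gap at least $\Delta/2$ already make $m_0$ pervasive, so $\Delta_F\ge\Delta/2$. The elimination algorithm of Athanasopoulos et al. (2026, Theorem 5.1) thus stops within $O(n\Delta^{-2}\ln(n/(\delta\Delta)))$ matchings with probability $1-\delta$. Our proof shows that every $\delta$-PCOS algorithm needs $\Omega(n\Delta^{-2})$ matchings with probability at least $0.4$ on one of these instances.

## 6 Conclusion

The change-of-measure bound for the optimal stable matching can be matched within a constant, uniformly over instances of a given characteristic time, exactly when $\ln(1/\delta)=\Omega(n^2)$. Below that threshold, the optimal loss is of order $\Phi_n(L)/L$.

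Our result concerns balanced Gaussian markets and the worst case for a given characteristic time; individual instances can be easier. The algorithm has large constants, and we make no claim about its running time. It remains open whether the same rate can be attained in polynomial time, and what the rate is in unbalanced markets.

## Appendix Outline

- **Appendix A:** Proves Lemma 4.2, Proposition 4.3 and Theorem 4.4.
- **Appendix B:** Proves Lemmas 5.1 and 5.2 and Theorem 5.3.

## A Analysis of Section 4

The constant $C_1$ is fixed in Lemma A.3 and does not depend on $A$. We then choose $A$ so large that
$$k^2e^{-Ak/2}\le10^{-6}A^{-2}e^{-C_1k}=10^{-6}\gamma\qquad\text{for all }k\ge1.\tag{3}$$
Finally, we take $n$ larger than an absolute constant $n_0$. All $o(1)$ terms are uniform in $\mu$ and $\delta$. The parameter choices and (2) give
$$1\le k\le \ln n,\qquad nR^2=4Ak^2,\qquad \gamma\ge n^{-1/4},\qquad nh+L/\gamma\le C\Phi_n(L).\tag{4}$$
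The last two bounds use $e^{C_1k}\le\max\{e^{C_1},(n^2/L)^{1/10}\}$ and $\ln(1+n^2/L)\le Ck$.

### A.1 Proof of Lemma 4.2

(a) If a pair blocks $m$ under $\lambda$, use its blocking challenge. Otherwise Lemma 2.1 gives a successor cycle. Label each of its arcs $j\to i$ by $b_{ij}(\lambda)$. Then $\sigma_\theta$ is zero at $(i,j)$ and negative elsewhere in column $j$.

(b) Choose $w$ whose infimum in the definition of $1/T^\star$ exceeds one. Fix $\chi$ and $\eta>0$, and take $\theta=0$ if $\chi$ is a blocking challenge. Keep the diagonal means fixed. Shift each $x_e$ along $(1,1)$, by at most $g_e^\chi(x_e)+\eta$ per coordinate, so that $\sigma_\theta>0$ on $M_\chi$. For a cycle challenge, also make $\sigma_\theta<0$ on the other pairs in the columns of the cycle.

This creates a blocking pair or a successor cycle. Both conditions are open, so ties can be removed by an arbitrarily small perturbation. By Lemma 2.1 we obtain an alternative instance, whence $1\le\sum_ew_e(g^\chi_e(x_e)+\eta)^2$. Let $\eta\to0$. ∎

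### A.2 The Candidate

In Sections A.2–A.5 we assume that $T^\star(\mu)<1$.

**Lemma A.1.** *With probability $1-o(1)$, the candidate is $m^\star$.*

*Proof.* With that probability, all empirical means have error less than $1/4$. Centre at $m^\star$. Lemma 4.2(b), applied to blocking challenges, gives $\min\{d_e,b_e\}\le-1$ for all $e$. So $m^\star$ is safe. Moreover, every safe matching is stable.

If $m'$ is stable and $e\in m'\setminus m^\star$, then $b_e>0$, because $m^\star$ is worst for the arms. Hence $d_e\le-1$. Every other safe matching therefore has smaller empirical total player utility. ∎

Through Section A.5, we take $m=m^\star$.

### A.3 Scouting and Elimination

A pair $(i,j)$ with $i\notin X$ is *exceptional* if $\sigma_{\vartheta_j}(x_{ij})>3\varepsilon$. Let $\bar X$ consist of $X$ and the rows with more than $n^{2/3}$ exceptional pairs.

For the analysis, draw the samples and coins of all $S$ stages for every pair. Call a pair *lucky* if it would pass every stage. Given the scouting phase, different pairs are lucky independently.

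Let $Q$ be the standard normal upper tail, and define
$$\phi_0(y)=-\ln\Big(1-\min\big\{\tfrac78,\ 2Q(\sqrt y-2)\big\}\Big),\qquad \phi(y)=\sum_{s\ge0}\phi_0(2^sy).$$
The function $\phi_0$ is bounded, nonincreasing and decays exponentially. Consequently,
$$C_0:=\int_0^\infty\phi=2\int_0^\infty\phi_0<\infty,\qquad \phi(y)\le C_0/y.\tag{5}$$

**Lemma A.2.** *With probability $1-o(1)$, scouting does not fail, its estimates have sup-norm error at most $\varepsilon$, and every column has at most $n^{1/3}$ exceptional pairs. Given any such outcome, $|\bar X|\le n/\kappa+n^{2/3}$, and the following hold.*

(a) *With probability $1-o(1)$, $F$ contains every lucky pair in a row outside $\bar X$.*

(b) *A pair of column $j$ with $\sigma_{\vartheta_j}(x_e)\ge3\varepsilon+z$, where $z>0$, is lucky with probability at least $e^{-\phi(hz^2)}$.*

*Proof.* The first two scouting claims follow from Chernoff and Gaussian tail bounds. For the third, condition on the columns before $j$. List the pairs of column $j$ that lie in open rows and have $d>3\varepsilon$, in decreasing order of $b$. All exceptional pairs of the column are on this list.

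When the estimates are accurate, any selected pair $e$ on the list forces $\vartheta_j\ge b_e-\varepsilon$. All exceptional pairs therefore precede it. The probability that the list begins with $\lceil n^{1/3}\rceil$ unselected pairs is at most $e^{-n^{1/12}}$. A union bound proves the claim. There are then at most $n^{4/3}$ exceptional pairs, which gives the bound on $|\bar X|$.

(a) Consider a non-exceptional pair of $F_0$, and the coordinate that attains the minimum in $\sigma_{\vartheta_j}(x_e)$. The noise in this coordinate shows that the pair passes each stage with probability at most $1/8+Q(2)<1/4$.

Since $n4^{-s}\ge n^{2/3}$ for $s\le S$, Chernoff's bound shows that, with probability $1-o(1)$, every line has at most $2n4^{-s}$ such pairs passing the first $s$ stages, for all $s\le S$. Every column, and every row outside $\bar X$, has at most $n^{2/3}\le n4^{-s}$ exceptional pairs. None of these lines is ever deleted.

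(b) The pair fails stage $s$ with probability at most $\min\{7/8,\ 2Q(z\sqrt{2^sh}-2)\}$, independently across stages. ∎

### A.4 The Percolation Lemma

Call a pair $e$ *visible* for $\chi$ if $e\in F\cup M_\chi$ or $g^\chi_e(x_e)>6R$. Take $w$ from Lemma 4.2(b), and put
$$w'=\tfrac12\Big(w+\kappa^{-1}\sum_j\mathbf 1_{f_j}\Big)\in\mathcal W .$$

**Lemma A.3.** *With probability $1-o(1)$, every challenge satisfies*
$$\sum_{e\text{ visible for }\chi}w'_e\,g^\chi_e(x_e)^2\ge\gamma .$$

*Proof.* Fix a scouting outcome as in Lemma A.2. For a blocking challenge, the sum is at least $1/2\ge\gamma$. For cycle challenges, Lemma A.2(a) allows us to count all lucky pairs in rows outside $\bar X$ as visible, at the cost of an $o(1)$ failure probability.

**Arc lengths.** For an arc $\alpha=(j\to i)$ with label $\theta$, write $g_e$ for the corresponding values $g_e^\chi(x_e)$ in column $j$. Note that $g_e\ge\sigma_\theta(x_e)_+$ throughout the column. Define:

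- $V(\alpha)$, the sum of $w'_eg_e^2$ over the visible pairs of column $j$;
- $U(\alpha)$, the sum of $w_eg_e^2$ over the pairs of column $j$ that equal $(i,j)$ or have $g_e>6R$;
- $W_j(\theta)=\sum_{l\notin\bar X,\ l\ne j}w_{lj}\min\{\sigma_\theta(x_{lj})_+,\,6R\}^2$.

Give $\alpha$ the length $\operatorname{len}(\alpha)=\max\{U(\alpha),W_j(\theta)\}$. Lengths do not depend on which pairs are lucky.

For a cycle challenge, the pairs counted in neither $U$ nor $W$ lie in rows of $\bar X$ and have $g_e\le6R$. Their contribution to $\sum_e w_eg_e^2$ is at most $36R^2|\bar X|\le1/4+o(1)\le1/2$. By Lemma 4.2(b), every cycle has length at least $1/4$.

**One column.** Put
$$\ell_0=\frac1{8n},\qquad \zeta=\min\left\{\frac{\varepsilon^2}{72\kappa R^2},\ \frac{e^{-64C_0k}}8\right\}.$$
For each $j$ and each $\ell\ge\ell_0$, we construct an event $\mathcal G_j(\ell)$, determined by the lucky pairs of column $j$, with three properties:

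1. It is certain if $\ell>36R^2$.
2. It has probability at least $e^{-2\phi(h\ell/8)}$.
3. On it, every arc out of $j$ of length at least $\ell$ has $V(\alpha)\ge\zeta\ell$.

Since $V\ge U/2$, only labels with $W_j(\theta)\ge\ell$ need attention. If there are none, as happens when $\ell>36R^2$, take the certain event. Otherwise let $\theta'$ be the largest such label. It exists because $W_j$ is continuous, nonincreasing and eventually zero.

Suppose first that $\theta'\le\vartheta_j-2\varepsilon$. Then $\sigma_\theta(x_{f_j})\ge\varepsilon$ for all $\theta\le\theta'$. Hence $V(\alpha)\ge\varepsilon^2/(2\kappa)\ge\zeta\ell$, and we again take the certain event.

Suppose now that $\theta'>\vartheta_j-2\varepsilon$. Let $J$ be the set of pairs in the sum $W_j(\theta')$ with $\sigma_{\theta'}(x_e)\ge\sqrt{\ell/2}$. The column has total weight at most one, so $J$ contributes at least $\ell/2$ to that sum. Because $\sqrt{\ell/8}\ge5\varepsilon$, each $e\in J$ satisfies
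$$\sigma_{\vartheta_j}(x_e)\ge\sqrt{\ell/2}-2\varepsilon\ge3\varepsilon+\sqrt{\ell/8}.$$
By Lemma A.2(b), it is lucky with probability at least $q=e^{-\phi(h\ell/8)}$. By (5), $q\ge e^{-64C_0k}$.

The fraction of the contribution of $J$ that comes from lucky pairs lies in $[0,1]$ and has mean at least $q$. Let $\mathcal G_j(\ell)$ be the event that this fraction is at least $q/2$. Its probability is at least $q/(2-q)\ge q^2$. On this event, every label $\theta\le\theta'$ gives $V(\alpha)\ge q\ell/8\ge\zeta\ell$.

**Distance levels.** Fix an index $o$. Let $D(j)$ be the infimum of the lengths of walks from $o$ to $j$, so that $D(o)=0$. The set
$$\mathcal Z=[0,\tfrac14)\setminus\bigcup_j\big[D(j),\,D(j)+\ell_0\big)$$
has Lebesgue measure at least $1/8$. Call $z\in\mathcal Z$ *good* if $\mathcal G_j(z-D(j))$ holds for every $j$ with $D(j)\le z$. Let $\Gamma_o$ be the measure of the good levels.

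Independence of the columns and (5) give
$$\int_{\mathcal Z}-\ln\mathbb P(z\text{ is good})\,dz\le2n\int_0^\infty\phi(h\ell/8)\,d\ell=16C_0k .$$
By Jensen's inequality, $\mathbb E\Gamma_o\ge e^{-128C_0k}/8$.

Column $j$ affects only the levels in $[D(j),D(j)+36R^2]$. McDiarmid's inequality, with $n$ differences of size $36R^2=144Ak^2/n$, gives
$$\mathbb P\left(\Gamma_o<\frac{e^{-128C_0k}}{16}\right)\le\exp\left(-\frac{n\,e^{-256C_0k}}{128\,(144Ak^2)^2}\right).\tag{6}$$
The first term in the definition of $\zeta$ is at least $cA^{-2}k^{-4}$, with $c$ independent of $A$. We can therefore fix $C_1$, independently of $A$, so that for all $k\ge1$ the right side of (6) is at most $e^{-n\gamma}$, and $\zeta e^{-128C_0k}/16\ge\gamma$. By (4) and a union bound, with probability $1-o(1)$ we have $\zeta\Gamma_o\ge\gamma$ for all $o$.

**All cycles.** Consider any labelled cycle through $o$. To each of its arcs $\alpha=(j\to i)$, associate the interval $[D(j),\,D(j)+\operatorname{len}(\alpha))$. These intervals cover $[0,1/4)$. Indeed, the first starts at zero, and $D(i)\le D(j)+\operatorname{len}(\alpha)$. The last ends at or beyond $1/4$, because every closed walk contains a cycle.

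Each good level $z$ in the interval of $\alpha$ gives $V(\alpha)\ge\zeta(z-D(j))$. Thus $V(\alpha)$ is at least $\zeta$ times the measure of the good levels in its interval. Summing over the cycle gives $\sum_\alpha V(\alpha)\ge\zeta\Gamma_o\ge\gamma$. ∎

### A.5 The Sampling Phase

**Lemma A.4.** *Suppose that the conclusion of Lemma A.3 holds. With probability at least $0.98-o(1)$, the final counts satisfy*
$$\sum_e\Big(\sqrt{N_e}\,\|x_e-x_e(\lambda)\|_\infty-2\rho\Big)_+^2\ge\frac{nh\gamma}{100}\tag{7}$$
*for every $\lambda$ with $m^\star(\lambda)\ne m$.*

*Proof.* **Concentration.** Let $\operatorname{err}_e(N)$ be the sup-norm error after $N$ samples of $e$. Counts never exceed $3n^2$. With probability $1-o(1)$, we have $\operatorname{err}_e(N)\le\sqrt{12\ln n/N}$ for all $e$ and all $N\le3n^2$. Define
$$Y_e(N)=\sup_{N'\ge N}(\operatorname{err}_e(N')-R)_+^2,\qquad Y_e=\sum_{q\ge1}Y_e(qh).$$
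The maximal inequality for exponential martingales gives
$$\mathbb P\Big(\sup_{N'\ge N}\operatorname{err}_e(N')>z\Big)\le4e^{-Nz^2/2}.$$
Integrating yields $\mathbb EY_e(N)\le8e^{-NR^2/2}/N$, so $\mathbb EY_e\le16e^{-2Ak}/h$. By Markov's inequality and (3), with probability at least $0.98$,
$$\sum_ew'_eY_e\le1600ke^{-2Ak}\le\frac\gamma{16},\qquad \sum_eY_e\le1600hk^2e^{-2Ak}\le\frac{h\gamma}{600}.$$
We work on these events and abbreviate $g_e=g^\chi_e(x_e)$.

**Each batch has large index.** For $e\in F\cup M_\chi$, we have $I^\chi_e\ge g_e$. For any other visible pair,
$$I^\chi_e\ge g_e-3R-\sqrt{Y_e}\ge g_e/2-\sqrt{Y_e}.$$
In both cases $(I^\chi_e)^2\ge g_e^2/8-Y_e$. Hence $\sum_ew'_e(I^\chi_e)^2\ge\gamma/16$ for all $\chi$. The array $\lceil nw'\rceil$ is feasible in every batch. Therefore every challenge satisfies
$$\sum_{\text{batches}}\sum_e\nu_e(I^\chi_e)^2\ge nh\gamma/16.\tag{8}$$

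**Little of the index is noise.** Fix $\chi$, and put $\Psi_e=(\sqrt{N_e}g_e-2\rho)_+^2$, using the final counts. For each $q$, the batches in which the count of $e$ starts in $[qh,(q+1)h)$ together sample it at most $h+2n\le3n$ times. Only $1\le q\le3n$ can occur.

If $e\in F\cup M_\chi$, then $(I^\chi_e)^2\le2g_e^2+96\ln n/N$ at count $N$. Its contribution to (8) is at most
$$2N_eg_e^2+96\ln n\sum_{q\le3n}\frac{3n}{qh}\le4\Psi_e+O(\ln^3n).$$
There are at most $14n^{5/3}$ such pairs.

For any other pair, $(I^\chi_e)^2\le2(g_e-R)_+^2+2Y_e(N)$ at count $N$. Since $\sqrt{N_e}R\ge2\rho$, its contribution is at most $2\Psi_e+6nY_e$. Altogether,
$$\frac{nh\gamma}{16}\le4\sum_e\Psi_e+O(n^{5/3}\ln^3n)+\frac{nh\gamma}{100}.$$
By (4), $nh\gamma\ge n^{7/4}/\ln n$. Hence $\sum_e\Psi_e\ge nh\gamma/100$ for large $n$.

Finally, given $\lambda$, choose $\chi$ by Lemma 4.2(a). The Lipschitz property gives $\|x_e-x_e(\lambda)\|_\infty\ge g_e$, which proves (7). ∎

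### A.6 Proof of Proposition 4.3

**Correctness.** Let $\mu$ be any instance, and condition on everything before the last phase. If $\xi=(\|\mathcal N(0,I_2)\|_\infty-\rho)_+$, then $\mathbb P(\xi>z)\le4e^{-\rho^2/2}e^{-z^2/2}$. Integration gives $\mathbb Ee^{\xi^2/4}\le1+4e^{-\rho^2/2}$. Consequently,
$$\mathbb P(\Lambda(\mu)>\beta)\le\exp\big(4n^2e^{-\rho^2/2}-\beta/4\big)=\delta .$$
A wrong candidate can be returned only if $\Lambda(\mu)>\beta$.

**Success.** Suppose that $T^\star(\mu)<1$. With probability at least $0.88-o(1)\ge4/5$, the candidate is correct, (7) holds, and $\Lambda(\mu)\le\beta$. For every alternative $\lambda$, the triangle inequality then gives
$$5\beta\le\frac{Knh\gamma}{100}\le\sum_e\Big(\sqrt{KN_e}\,\|x_e-x_e(\lambda)\|_\infty-2\rho\Big)_+^2\le2\Lambda(\lambda)+2\Lambda(\mu).$$
Thus $\Lambda(\lambda)>\beta$, and $m^\star$ is returned.

**Sample complexity.** Up to the factor four for centring, Kőnig's theorem gives the following costs.

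| Phase | Matchings |
|---|---|
| Candidate and scouting | $O(n^{7/4}\ln n)$ |
| Elimination | at most $\sum_s3n4^{-s}2^sh\le6nh$ |
| Sampling | at most $3nh$ |
| Stopping | at most $3nhK\le3nh+1500\beta/\gamma$ |

By (3) and (4), the total is $O(nh+L/\gamma)=O(\Phi_n(L))$.

**Small markets.** For $n\le n_0$, use the following attempt instead. With $O(L)$ matchings, estimate all means to within $1/(2\sqrt n)$ with probability $1-\delta$. Return a matching if it is optimal for every instance in the resulting box, and fail otherwise. If $T^\star<1$, every alternative is at sup-norm distance more than $1/\sqrt n$ from $\mu$. The attempt therefore has all the required properties. ∎

### A.7 Proof of Theorem 4.4

The error probability is at most $\sum_r\delta/(2r^2)\le\delta$. Let $r_0$ be the first $r\ge1$ with $2^r\lceil T\rceil>T^\star(\mu)$. Then $2^{r_0}\lceil T\rceil\le4\bar T$. From attempt $r_0$ on, each attempt returns a matching with probability at least $4/5$. The algorithm therefore stops almost surely, and (2) gives
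$$\mathbb E_\mu[\tau]\le C\sum_{r\ge1}5^{-(r-r_0)_+}\,2^r\lceil T\rceil\,\Phi_n\big(L+\ln(2r^2)\big)\le C\bar T\,\Phi_n(L+\ln r_0).$$
Since $r_0\le2+\log_2(\bar T/T)$, the theorem follows. ∎

## B Analysis of Section 5

We take $n$ large enough that $G\ge\max\{32,\ n/(400k)\}$. In particular, $\Delta\le1$.

### B.1 Proof of Lemma 5.1

(a) In an even configuration, the ring has a cycle with $y=\omega_r$ in every block. No pool player desires any of its arms. Break ties so that, for each ring arc $j\to i$, player $p_i$ desires $a_j$ exactly when the arc is on this cycle. It becomes a successor cycle, and Lemma 2.1 applies.

(b) Let $\lambda$ be an instance with $\|\lambda-\bar\mu\|_\infty<H/2$. Under $\lambda$:

- every arm ranks its own partner first, so $m_0$ is stable;
- apart from that partner, every arm ranks pool players above ring players;
- nobody desires a pool arm;
- ring players desire arms only along ring arcs.

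Suppose that $m^\star(\lambda)\ne m_0$. By Lemma 2.1 there is a successor cycle, and it must follow ring arcs. Its coordinates $y$ have even sum in each traversal of a gadget, while the hidden bits have odd sum. So in every gadget it visits some $j=(r,\pi,1-\omega_r)$.

Since $\operatorname{succ}(j)$ is in the ring, neither witness $z\in Z_r$ desires $a_j$ under $\lambda$. Under $\bar\mu$, both desire it with margin $\Delta$. Hence
$$\|\lambda_{zj}-\bar\mu_{zj}\|_2^2+\|\lambda_{zz}-\bar\mu_{zz}\|_2^2\ge\Delta^2/2\qquad(z\in Z_r).\tag{9}$$
This is impossible when $\lambda$ is sufficiently close to $\bar\mu$, which proves the first claim.

Now let $z_r\in Z_r$ be distinct representatives. For $\pi\in\{0,1\}$, let $M_\pi$ match $p_{z_r}$ to $a_{(r,\pi,1-\omega_r)}$ for all $r$. Let $w$ be the average of $m_0$, $M_0$, $M_1$ and the array with all entries $1/n$. For an instance $\lambda$ with $m^\star(\lambda)\ne m_0$, consider
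$$\tfrac12\sum_ew_e\|\lambda_e-\bar\mu_e\|_2^2 .$$
If $\|\lambda-\bar\mu\|_\infty<H/2$, then (9) applies in $G$ distinct rows, and this sum is at least $G\Delta^2/16$. Otherwise it is at least $H^2/(32n)\ge G\Delta^2/16$.

Since $G\Delta^2/16=2/T$, the triangle inequality for the weighted norm gives $T^\star(\mu)\le T$ for all $\mu$ sufficiently close to $\bar\mu$. ∎

### B.2 Proof of Lemma 5.2

Set
$$N_0=\lfloor2^{-13}\Delta^{-2}\rfloor,\qquad t=\lfloor n'(N_0+1)/64\rfloor .$$
Then $t+1\ge2^{-19}n'/\Delta^2$ and $t\Delta^2\le n$. If the algorithm stops before round $t$, let it play empty matchings afterwards.

**Cells.** For a block $r$ and a pool index $z$, the *cell* $(r,z)$ consists of the four pairs joining $p_z$ to the arms of block $r$. Only player rewards in cells depend on the configuration.

Whenever a pair in a cell is sampled, give the algorithm fresh player rewards for all four pairs. This can only increase the divergence. Each cell now has a stream of Gaussian vectors in $\mathbb R^4$. In one round, each cell is sampled at most once, and at most four cells of each block are sampled.

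A cell has type $\emptyset$ if $z\notin Z_r$, and type $\omega_r$ otherwise. The mean vector of type $\emptyset$ is at squared distance $8\Delta^2$ from each of the other two. Those two are at squared distance $16\Delta^2$ from each other.

**A common component.** Let $\psi_\emptyset,\psi_0,\psi_1$ be the densities of the first $N_0$ vectors of a stream of each type. (If $N_0=0$, these are the unit mass on a one-point space.) By Pinsker's inequality, $\psi_\emptyset$ is within total variation distance $\sqrt{2N_0}\,\Delta\le1/64$ of each of the others. Hence
$$\int\min\{\psi_\emptyset,\psi_0,\psi_1\}\ge31/32 .$$
Scale this minimum to a function $\psi$ of integral $15/16$. The scaling factor is at most $30/31$. For every type $\iota$, we can then write
$$\psi_\iota=\tfrac{15}{16}\cdot\tfrac{16}{15}\psi+\tfrac1{16}\,\tilde\psi_\iota,\qquad \tfrac12\psi_\iota\le\tilde\psi_\iota\le16\,\psi_\iota,\tag{10}$$
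where $\tilde\psi_\iota$ is a probability density.

*Flag* each cell independently with probability $1/16$. Draw its first $N_0$ vectors from $\tilde\psi_\iota$ if it is flagged, and from $\frac{16}{15}\psi$ otherwise. Draw later vectors independently from the Gaussian law of its type. By (10), the streams have the correct law.

**Exposed blocks.** A cell is *opened* if it is flagged or is sampled more than $N_0$ times. Block $r$ is *exposed* if a cell $(r,z)$ with $z\in Z_r$ is opened by time $t$. We claim that, for every gadget,
$$\mathbb P_{\rm odd}(\text{all of its }k\text{ blocks are exposed})\le4^{-k}.\tag{11}$$

Condition on the bits and the flags. The interaction can be simulated by asking whether $z\in Z_r$ only when cell $(r,z)$ is opened. Since $4t/(N_0+1)\le n'/16$, the number of questions about block $r$ is at most
$$q_r=\#\{\text{flagged cells of block }r\}+n'/16 .$$
Given the past, the sets $Z_r$ are independent, and each is uniform among the sets consistent with the answers so far. We may therefore read the successive answers for block $r$ from a uniformly random binary string of length $n'$ with two ones, using independent strings for different blocks.

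Exposure requires a one among the first $q_r$ entries. The conditional probability in (11) is thus at most $\prod_r2q_r/n'$, with the product taken over the gadget. The $q_r$ are independent and have mean $n'/8$, which proves (11).

**The likelihood ratio.** Append $Z$, the flags and the algorithm's random seed to the transcript. They are independent of the bits and have the same law under both hypotheses. Given these variables and the bits, the streams are independent. The density of the transcript is therefore $\prod_r\mathcal L_r(\omega_r)$ times a factor that does not depend on $\omega$. Here $\mathcal L_r$ is the density of the observed prefixes of the two witness cells of block $r$.

It follows that $\ln(d\mathbb P_{\rm odd}/d\mathbb P_{\rm even})$ is a sum of one term per gadget, namely
$$\ln\frac{\sum_{\omega\text{ odd}}\prod_r\mathcal L_r(\omega_r)}{\sum_{\omega\text{ even}}\prod_r\mathcal L_r(\omega_r)},\tag{12}$$
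where $\omega$ and $r$ range over that gadget. Flipping one bit is a bijection between odd and even strings. So (12) is at most $|\ln(\mathcal L_r(0)/\mathcal L_r(1))|$ in absolute value, for *every* block $r$ of the gadget. An unexposed block has $\mathcal L_r(0)=\mathcal L_r(1)$. Hence (12) vanishes unless all $k$ blocks are exposed.

To bound it in the remaining case, fix the first block $r$ of the gadget. For $z\in Z_r$, let $S_{z,N}$ be the Gaussian log-likelihood ratio between types $0$ and $1$, evaluated on the first $N$ vectors of cell $(r,z)$.

Suppose the cell has been sampled $N$ times. If it is flagged, its log-likelihood ratio is within $\ln32$ of $S_{z,N}$, by (10). If it is not flagged, the log-likelihood ratio is zero or $S_{z,N}-S_{z,N_0}$. So (12) is at most
$$\Xi=\sum_{z\in Z_r}\Big(\ln32+2\max_{N\le t}|S_{z,N}|\Big).$$
Given the configuration, and averaging over the flags, $S_{z,N}$ is a Gaussian random walk with drift $\pm8\Delta^2$ and step variance $16\Delta^2$. By Doob's inequality, $\max_{N\le t}|S_{z,N}|$ has $L^2$ norm at most $8t\Delta^2+8\Delta\sqrt t\le16n$. Thus $(\mathbb E\Xi^2)^{1/2}\le71n$.

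Cauchy–Schwarz, (11) and data processing now give
$$\mathrm{KL}(\mathbb P_{\rm odd},\mathbb P_{\rm even})\le G\cdot71n\cdot2^{-k}\le n^22^{-k}.\qquad∎$$

### B.3 Proof of Theorem 5.3

If $L>n^2$ or $n$ is bounded by an absolute constant, then $\Phi_n(L)=O(L)$ by (2). Scale any instance so that $T^\star=T$, and apply (1).

Otherwise, use the construction, with $t$ from Lemma 5.2. Let $\mathcal E=\{\tau\le t,\ \hat m=m_0\}$. The probability of an event determined by $t$ rounds is continuous in the means. Lemma 5.1(a) and correctness therefore give $\mathbb P_{\rm even}(\mathcal E)\le\delta$. By Lemma 5.2, the choice of $k$ and data processing,
$$L/20\ge\mathrm{KL}(\mathbb P_{\rm odd},\mathbb P_{\rm even})\ge\mathbb P_{\rm odd}(\mathcal E)\,L-\ln2 .$$
Since $L\ge\ln10$, this gives $\mathbb P_{\rm odd}(\mathcal E)<0.36$.

Replace each of the finitely many odd vectors $\bar\mu$ by a sufficiently close instance. Lemma 5.1(b) then applies, and the average probability of $\mathcal E$ is at most $0.4$. Any answer other than $m_0$ is wrong on these instances, so the average probability of $\{\tau>t\}$ is at least $0.5$.

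It remains to find distinct representatives. By Hall's theorem, they fail to exist only if, for some $s$, there are $s$ sets $Z_r$ contained in a common set of $s$ pool indices. This has probability at most
$$\sum_{s\ge1}\binom Bs\binom{n'}s\Big(\frac s{n'}\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{e^2B}{n'}\Big)^s<0.05 .$$
Hence some odd instance has both $T^\star(\mu)\le T$ and $\mathbb P_\mu(\tau>t)\ge0.4$. On that instance,
$$\mathbb E_\mu[\tau]\ge0.4\,(t+1)\ge\frac{cn}{\Delta^2}\ge c\,nGT\ge\frac{c\,Tn^2}{k}\ge c\,T\,\Phi_n(L).$$
The last step uses $k\le C\ln(1+n^2/L)$, which holds for $L\le n^2$. ∎
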